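# The Price of Precedent: Worst-Case Error Exponents in Temporal and Jurisdictional Classifier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural safeguard for a legal classifier is to override it whenever precedent forces the other outcome. We determine what this can cost in accuracy, in the model of court hierarchy, overruling and *per incuriam* decisions of Di Florio, Dong and Rotolo. We assume that cases arrive one at a time, are independent and identically distributed, and are allotted to courts independently of their facts. Suppose that a single supreme court may overrule itself, and that the classifier departs from a monotone target with probability at most $\varepsilon$. Let $\rho$ be the largest ratio between the caseload of a self-bound court and that of all courts above it. Under *a fortiori* relevance, the worst-case rate of wrong decisions is $\Theta(\varepsilon)$ if $\rho<1$, $\Theta(\varepsilon\log(1/\varepsilon))$ if $\rho=1$, and $\Theta(\varepsilon^{1/\rho})$ if $\rho>1$. The last two bounds hold up to logarithmic factors when comparable courts tie for the largest ratio. No principle for choosing among conflicting precedents changes the exponent. In the reason model, if constrained courts choose their own reasons and $\rho>1$, the error need not even tend to zero with $\varepsilon$.

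**Keywords:** Legal case-based reasoning, Classifier models, Overruling, Error propagation

## 1 Introduction

Machine learning (ML) classifiers give no assurance that their predictions respect the law. A line of research therefore treats legal case-based reasoning (CBR) as classification, with the aim of checking predictions against the precedential constraint [5,6,10,12]. Di Florio, Dong and Rotolo [6] bring much of the doctrine into this programme. Their models have a hierarchy of courts, a temporal order, overruled and *per incuriam* cases, and a principle for resolving conflicts. They tell us whether a given case base forces the outcome of a new case.

Once such a check is used to decide cases, each decision joins the case base against which the next one is checked. Errors become precedents, and the check enforces them. Overruling is meant to contain this effect. We ask whether it does: *if the classifier is rarely wrong, are the courts rarely wrong?*

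We study cases drawn independently from a fixed distribution and allotted at random to the courts. When the supreme court may overrule itself, the answer depends on one number. For each self-bound court, divide its caseload by the total caseload above it, and let $\rho$ be the largest quotient. Our main result (Theorem 1) concerns Horty's result model and classifiers with error $\varepsilon$ relative to a monotone target. In the worst case over factors, distributions and time horizons, the courts err at rate

$$\varepsilon^{\min(1,\,1/\rho)+o(1)}.$$

The upper bound also covers retrained classifiers and occasional disregard of precedent. The lower bound needs only one fixed classifier and perfectly obedient courts.

Three further results show where the loss comes from.

- For $\rho<1$ the error is linear in the rate of unforced mistakes, under every notion of relevance (Proposition 2). For $\rho>1$ it can stay bounded away from zero in the reason model, if constrained courts choose their own reasons (Theorem 2).
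- For a fixed classifier in the result model, the error is linear for all caseloads if the supreme court is *forbidden* to overrule itself (Theorem 3). The power of self-correction can thus make the worst case polynomially worse.
- A supreme court can keep that power, with a linear guarantee, if forced decisions reach no further than the case they follow and fall together with it (Theorem 4).

Section 2 illustrates the mechanism. Section 3 sets up the model and states the main theorem. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats the two remedies.

## 2 Legal CBR and Inherited Errors

Fix a finite set of *factors*, each favouring the plaintiff ($1$) or the defendant ($0$). A *situation* is a set of factors, and $X$ is the set of situations. For $o\in\{0,1\}$, write $\bar o=1-o$, and let $x^o$ be the factors of $x$ that favour $o$. Put

$$x\le_o y\quad\text{iff}\quad x^o\subseteq y^o\ \text{ and }\ y^{\bar o}\subseteq x^{\bar o}.$$

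Thus $x\le_o y$ iff $y\le_{\bar o}x$. A function $h:X\to\{0,1\}$ is *monotone* if $h(x)=o$ and $x\le_o y$ imply $h(y)=o$.

The *reach* $Re(s)\subseteq X$ of a decided case $s$ is the set of situations for which $s$ is relevant. In general we only require it to contain the facts of $s$. For a case with facts $x$ and outcome $o$, Horty's models [10] give two instances.

- In the *result model*, $Re(s)=\{y: x\le_o y\}$.
- In the *reason model*, the court states a reason $R\subseteq x^o$, and $Re(s)=\{y:R\subseteq y^o,\ y^{\bar o}\subseteq x^{\bar o}\}$.

**Example 1.** Work in the result model, with pro-plaintiff factors $p,q,q',q''$ that are too weak to justify a win. Let $c_0$ be a supreme court that may overrule itself, and $c_1$ a self-bound court below it.

- Case 1: $c_0$ wrongly decides $\{p\}$ for the plaintiff.
- Case 2: $c_1$ hears $\{p,q\}$ and must follow Case 1.
- Case 3: $c_0$ decides $\{p,q'\}$ for the defendant, overruling Case 1.
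- Case 4: $c_1$ hears $\{p,q,q''\}$.

Case 2 is not relevant for Case 3, so it survives. It forces the wrong outcome in Case 4, which becomes a precedent in turn. Cases 2–4 are consistent and none is *per incuriam*. The error reproduces after its source has been removed, without any conflict among the surviving cases.

## 3 Runs of Temporal and Jurisdictional Classifier Models

### 3.1 Jurisdictions and Caseloads

**Definition 1 (Jurisdiction).** A jurisdiction consists of a finite set of courts, a strict partial order $\mathcal H$ ("is higher than"), and a relation $\mathcal B$ ("binds") with $\mathcal H\subseteq\mathcal B\subseteq\mathcal H\cup\mathrm{Id}$. A court $c$ is *self-bound* if $c\mathcal Bc$. A court $c'$ has *overruling power* over $c$ if $c'\mathcal Hc$, or if $c'=c$ and $c$ is not self-bound.

These are the common law jurisdictions of [6]. We assume throughout that a *supreme court* $c_0$ is higher than all other courts. The hierarchy need not be a tree.

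**Definition 2 (Load ratio).** A *caseload* is a probability distribution $\lambda$ on the courts with all $\lambda_c>0$. Write $\lambda_0$ for $\lambda_{c_0}$. Let $\kappa_c$ be the total caseload of the courts with overruling power over $c$.

Suppose that $c_0$ is not self-bound, so that all $\kappa_c>0$. For self-bound $c$ put $\rho_c=\lambda_c/\kappa_c$. The *load ratio* $\rho$ is the largest $\rho_c$, or $0$ if no court is self-bound. A self-bound court is *critical* if $\rho_c=\rho$. Let $m$ be the largest number of critical courts on a chain of $\mathcal H$.

**Example 2.** The running example of [6] has a chain $c_0,c_1,c_2$ above two courts $c_3,c_4$. Only $c_1$ and $c_2$ are self-bound. With illustrative caseloads in the proportion $1:4:15:40:40$, we get $\rho_{c_1}=4$ and $\rho_{c_2}=3$. Hence $\rho=4$ and $m=1$.

### 3.2 Precedents and Exceptions

Consider cases $s_1,s_2,\dots$ in temporal order. Case $s_t$ has facts $x_t$ and court $d_t$. Its decision fixes an outcome $f(s_t)$ and a reach. The next definition restates the notions of [6, Sections 4 and 5] for such sequences, by recursion on $t$.

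**Definition 3 (Doctrine).**

- A case is *in force* at $t$ if it precedes $s_t$ and no case preceding $s_t$ overrules it.
- An *authority* for $s_t$ is a case $s$ in force at $t$ such that $x_t\in Re(s)$ and the court of $s$ binds $d_t$. It is *binding* unless it is *per incuriam* and comes from $d_t$ itself.
- One case *outranks* another if it comes from a higher court, or from the same court at a later time.
- Outcome $o$ is *forced* for $s_t$ if there are binding authorities, and all those not outranked by another binding authority have outcome $o$. This is the temporal-hierarchical principle.
- $s_t$ is *per incuriam* if some binding authority with the opposite outcome outranks every binding authority with outcome $f(s_t)$.
- $s_t$ *overrules* an earlier $s$ if $s_t$ is not *per incuriam*, $x_t\in Re(s)$, $f(s_t)\ne f(s)$, and $d_t$ has overruling power over the court of $s$.

**Proposition 1.** *For every case $s_t$:*

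- **(P1)** *If $o$ is forced, some authority has outcome $o$.*
- **(P2)** *If $s_t$ is per incuriam, some authority has the outcome opposite to $f(s_t)$.*
- **(P3)** *If all authorities have outcome $o$, and one of them is not per incuriam, then $o$ is forced.*

*Proof.* Outranking is a strict partial order, so a nonempty set of binding authorities has a maximal element. This gives (P1). (P2) is immediate. In (P3), the authority that is not *per incuriam* is binding. ∎

Sections 4 and 5 use only (P1)–(P3) and the definition of overruling. Their results therefore hold for any other account of forcing and *per incuriam* with these properties. In particular, the temporal-hierarchical principle may be replaced by any other way of choosing among conflicting authorities.

### 3.3 Verified Classifiers and Their Error

Fix a distribution $\mu$ on $X$ and a *target* $h:X\to\{0,1\}$, which specifies the right outcomes.

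**Definition 4 (Run).** In a *run*, $(x_t,d_t)$ is drawn from $\mu\times\lambda$ independently of the past. The decision of $s_t$ may depend on the past, on $(x_t,d_t)$ and on fresh randomness. The *error* up to $T$ is

$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T\Pr[f(s_t)\ne h(x_t)].$$

**Definition 5 (Copies and lapses).** A case $s_t$ is *compelled* if $1-h(x_t)$ is forced. It is *sound* if $f(s_t)=h(x)$ for all $x\in Re(s_t)$. A *copy* is a compelled case decided as forced. A *lapse* is a compelled case that is not a copy, or a case that is neither compelled nor sound. The *lapse rate* up to $T$ is the expected fraction of lapses among $s_1,\dots,s_T$.

Every case is a copy, a lapse, or sound.

**Definition 6 (Verified classifier).** A run *verifies* $g:X\to\{0,1\}$ if each case receives the forced outcome when there is one, and $g(x_t)$ otherwise. Let $\mathsf E(\varepsilon)$ be the supremum of $\mathrm{Err}_T$ over such runs in the result model. The supremum ranges over all $T$, all sets of factors, all $\mu$, all monotone $h$, and all $g$ with $\mu(g\ne h)\le\varepsilon$.

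In the result model with monotone $h$, a decision with the right outcome is sound. A run verifying $g$ can then lapse only where $g\ne h$, so its lapse rate is at most $\varepsilon$.

From now on $\ell=\ln(1/\varepsilon)$. The letter $C$, and the constants in asymptotic notation, depend only on the jurisdiction and the caseload.

**Theorem 1.** *Fix a jurisdiction whose supreme court is not self-bound, and a caseload. As $\varepsilon\to0$:*

- *I) if $\rho<1$, then $\mathsf E(\varepsilon)=\Theta(\varepsilon)$;*
- *II) if $\rho=1$, then $\mathsf E(\varepsilon)$ is $\Omega(\varepsilon\ell)$ and $O(\varepsilon\ell^{m})$;*
- *III) if $\rho>1$, then $\mathsf E(\varepsilon)$ is $\Omega(\varepsilon^{1/\rho})$ and $O(\varepsilon^{1/\rho}\ell^{m-1})$.*

*The upper bounds hold for $\mathrm{Err}_T$ in every run of the result model with lapse rate at most $\varepsilon$ up to $T$. The lower bounds in II and III hold for $\liminf_T\mathrm{Err}_T$, with $O(\ell^3)$ factors.*

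The bounds in II and III match when $m=1$. In Example 2, $\mathsf E(\varepsilon)=\Theta(\varepsilon^{1/4})$. The lower bound in I holds because $\mathrm{Err}_1=\mu(g\ne h)$. The rest of the theorem follows from Propositions 2, 3 and 4.

*Remark 1.* One need not believe in legally right answers to use the theorem. Take $h$ to be a monotone function closest to $g$. The rate at which verification overrides $g$ differs from $\mathrm{Err}_T$ by at most $\varepsilon$.

## 4 How Far Errors Can Spread

In this section $c_0$ is not self-bound. Fix $T$ and a run with lapse rate at most $\varepsilon$ up to $T$, and consider only its first $T$ cases. Discard situations of probability zero. Write $\langle\varphi\rangle=\sum_x\mu(x)\varphi(x)$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run.

### 4.1 Arbitrary Relevance

**Definition 7 (Taint).** A case $s$ *taints* $x$ at $t$ if $s$ is in force at $t$, $x\in Re(s)$ and $f(s)\ne h(x)$. Let $u_c(x)$ be the probability that $x$ is tainted at $\tau$ by a case of a court higher than $c$. Let $w_c(x)$ be the same probability with the cases of $c$ included.

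Only lapses and copies taint. By (P1), a case is compelled only if its facts are tainted by a case of a court that binds its own. Therefore

$$\mathrm{Err}_T\le\varepsilon+\sum_c\lambda_c\langle w_c\rangle,\qquad u_c\le\sum_{c'\mathcal Hc}w_{c'}.\tag{1}$$

Define $\theta(x)$ so that $T\mu(x)\theta(x)$ is the expected number of lapses with facts $x$. Then $\langle\theta\rangle\le\varepsilon$.

A wrong precedent is exposed to overruling on the very situations that it taints. The next lemma uses this to bound its influence.

**Lemma 1.** *Let $A$ be a set of cases of court $c$, where membership is determined when a case is decided. Let $\alpha(x)$ be the probability that, at $\tau$, $x$ is tainted by a member of $A$ and by no case of a court higher than $c$. For every $Y\subseteq X$,*

$$\kappa_c\langle\alpha\mathbf 1_Y\rangle\le\mathbb E|A|/T+\langle\theta\mathbf 1_Y\rangle.$$

*Proof.* Count the steps $t$ at which $x_t\in Y$ is tainted in the way described and $d_t$ has overruling power over $c$. Since $(x_t,d_t)$ is independent of the past, their expected number is $T\kappa_c\langle\alpha\mathbf 1_Y\rangle$.

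At such a step, every court that binds $d_t$ is higher than $c$. Hence all authorities have outcome $h(x_t)$, and $s_t$ is not compelled, by (P1). Unless it is a lapse, $s_t$ has outcome $h(x_t)$ and, by (P2), is not *per incuriam*. It then overrules a member of $A$ that was in force. This happens at most $|A|$ times. ∎

**Proposition 2.** *If $\rho<1$, then $\mathrm{Err}_T\le C\varepsilon$, whatever the reaches of the decisions.*

*Proof.* Apply Lemma 1 with $Y=X$ and $A$ the lapses and copies of $c$, so that $\alpha=w_c-u_c$.

If $c$ is self-bound, then $\mathbb E|A|/T\le\varepsilon+\lambda_c\langle w_c\rangle$. This gives $(1-\rho_c)\langle w_c\rangle\le\langle u_c\rangle+2\varepsilon/\kappa_c$.

Otherwise $\mathbb E|A|/T\le\varepsilon+\lambda_c\langle u_c\rangle$ and $\lambda_c\le\kappa_c$. This gives $\langle w_c\rangle\le2\langle u_c\rangle+2\varepsilon/\kappa_c$.

Now use (1) and induction down the hierarchy, starting from $u_{c_0}=0$. ∎

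### 4.2 *A Fortiori* Relevance

When $\rho_c\ge1$, copies can arise at least as fast as they are overruled, and the last argument gives nothing. The result model has more structure. Define a partial order by

$$z\sqsubseteq x\quad\text{iff}\quad h(z)=h(x)\ \text{ and }\ z\le_{1-h(z)}x.$$

Two facts follow directly from the definitions.

- **(a)** If $z\sqsubseteq x$, every case that taints $z$ also taints $x$.
- **(b)** A copy in force with facts $z$ taints $x$ iff $z\sqsubseteq x$.

We will count only the copies made at situations that are seldom tainted. For $\varphi\ge0$ and $a>0$, put $G_\varphi(a)=\langle\min(\varphi,a)\rangle$.

**Lemma 2.** *In the result model, fix a court $c$ and let $F(a)=G_{u_c}(a)+2\varepsilon/\kappa_c$.*

*I) If $c$ is not self-bound, then $G_{w_c}(a)\le2F(a)$.*

*II) If $c$ is self-bound, put $r=\rho_c$ and $\gamma_c=1-1/r$. For $a\ge\varepsilon$,*

$$G_{w_c}(a)\le\frac{\varepsilon}{\kappa_c}+(1+r)\left[\varepsilon\Big(\frac a\varepsilon\Big)^{\gamma_c}+\frac1r\int_\varepsilon^a\Big(\frac ab\Big)^{\gamma_c}F(b)\,\frac{db}b\right].$$

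*Proof.* I) Let $Y=\{z:u_c(z)\le a\}$. By (a), $Y$ is downward closed under $\sqsubseteq$. Let $A$ consist of the lapses of $c$ and the copies of $c$ with facts in $Y$. By (b), $\alpha=w_c-u_c$ on $Y$. Moreover,

$$\mathbb E|A|/T\le\varepsilon+\lambda_c\langle u_c\mathbf 1_Y\rangle\le\varepsilon+\kappa_cG_{u_c}(a).$$

Lemma 1 gives $\langle(w_c-u_c)\mathbf 1_Y\rangle\le F(a)$. Outside $Y$, both $\min(w_c,a)$ and $\min(u_c,a)$ equal $a$. So $G_{w_c}(a)\le G_{u_c}(a)+F(a)\le 2F(a)$.

II) *Step 1: repeated copies.* Call a copy of $c$ *fresh* if no copy of $c$ with the same facts is in force when it is decided. Copies of $c$ with the same facts have the same outcome and reach. A case that overrules one of them thus overrules all those then in force. It follows that whenever such a copy is in force, the earliest one in force is fresh.

Let $v(x)$ be the probability that $x$ is tainted at $\tau$ by a case of a higher court, by a lapse of $c$, or by a copy of $c$ whose facts differ from $x$. A fresh copy with facts $z$ requires $z$ to be tainted in one of these ways. Hence

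$$\mathbb E\,\#\{\text{fresh copies with facts }z\}\le T\lambda_c\mu(z)v(z).\tag{2}$$

Apply Lemma 1 to these copies, with $Y=\{z\}$. Since $w_c(z)-v(z)\le\alpha(z)$, we obtain $w_c\le(1+r)v+\theta/\kappa_c$. Writing $G=G_v$, this yields

$$G_{w_c}(a)\le(1+r)G(a)+\varepsilon/\kappa_c.\tag{3}$$

*Step 2: truncation.* Let $S=\{z:v(z)\le a\}$. Now let $A$ consist of the lapses of $c$ and its fresh copies with facts in $S$. Then $u_c(x)+\alpha(x)$ is the probability that $x$ is tainted at $\tau$ by a case of a higher court or by a member of $A$. By (a), this function is nondecreasing along $\sqsubseteq$. We claim that

$$\min(v(x),a)\le u_c(x)+\alpha(x)\quad\text{for all }x.$$

If every $z\sqsubset x$ is in $S$, the right side is at least $v(x)$, by (b) and Step 1. Otherwise choose a minimal $z\sqsubset x$ outside $S$. All strict predecessors of $z$ are in $S$, so

$$u_c(x)+\alpha(x)\ge u_c(z)+\alpha(z)\ge v(z)>a.$$

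This proves the claim, and hence $\min(v,a)\le\min(u_c,a)+\alpha$. Lemma 1 with $Y=X$, together with (2), gives

$$G(a)\le F(a)+r\langle v\mathbf 1_{v\le a}\rangle.\tag{4}$$

*Step 3: integration.* The function $G$ is continuous and piecewise linear, with $G'(a)=\mu(v>a)$ away from finitely many points. So $\langle v\mathbf 1_{v\le a}\rangle=G(a)-aG'(a)$, and (4) becomes

$$\big(a^{-\gamma_c}G(a)\big)'\le a^{-\gamma_c-1}F(a)/r.$$

Integrate from $\varepsilon$ to $a$, use $G(\varepsilon)\le\varepsilon$, and substitute in (3). ∎

**Proposition 3.** *In the result model, for $\varepsilon\le1/e$, we have $\mathrm{Err}_T\le C\varepsilon\ell^m$ if $\rho=1$, and $\mathrm{Err}_T\le C\varepsilon^{1/\rho}\ell^{m-1}$ if $\rho>1$.*

*Proof.* For $\xi\ge0$ put $\Phi_c(\xi)=G_{w_c}(\varepsilon e^\xi)/\varepsilon$ and $\Psi_c=1+\sum_{c'\mathcal Hc}\Phi_{c'}$. Since $\min(\cdot,a)$ is subadditive, (1) gives $F(\varepsilon e^\xi)\le C\varepsilon\Psi_c(\xi)$. By Lemma 2, $\Phi_c\le C\Psi_c$ if $c$ is not self-bound. If $c$ is self-bound, then

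$$\Phi_c(\xi)\le C\Big(1+e^{\gamma_c\xi}+\int_0^\xi e^{\gamma_c(\xi-\xi')}\Psi_c(\xi')\,d\xi'\Big).\tag{5}$$

If $\rho=1$, set $\psi_j(\xi)=(1+\xi)^j$. Here $\gamma_c=0$ for critical courts and $\gamma_c<0$ for the other self-bound courts.

If $\rho>1$, let $\gamma=1-1/\rho$, and choose $\gamma'\in(0,\gamma)$ larger than every non-critical $\gamma_c$. Set $\psi_0(\xi)=e^{\gamma'\xi}$ and $\psi_j(\xi)=(1+\xi)^{j-1}e^{\gamma\xi}$ for $j\ge1$.

In both settings, a bound $\Psi_c\le C\psi_j$ gives $\Phi_c\le C\psi_j$ if $c$ is not critical, and $\Phi_c\le C\psi_{j+1}$ if it is. Let $j(c)\le m$ be the largest number of critical courts on a chain with least element $c$. Induction down the hierarchy yields $\Phi_c\le C\psi_{j(c)}$. Finally $\langle w_c\rangle=G_{w_c}(1)=\varepsilon\Phi_c(\ell)$, and (1) applies. ∎

## 5 Case Laws That Amplify Errors

In this section $c_0$ is not self-bound and $c$ is a critical court. Both constructions use only pro-plaintiff factors. The target is $h\equiv0$. The classifier has $g(\emptyset)=1$ and is $0$ elsewhere, and $\mu(\emptyset)=\varepsilon$.

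A *seed* is a step with $(x_t,d_t)=(\emptyset,c_0)$. A seed has no authorities, so it is decided as $1$ and is not *per incuriam*. It overrules all earlier cases with outcome $0$, since each has $\emptyset$ in its reach.

### 5.1 The Result Model

**Proposition 4.** *Let $\rho\ge1$ and $\ell\ge\max(4,\rho)$. There is a distribution on situations over $\lceil\ell\rceil^3$ factors for which the run verifying $g$ in the result model satisfies*

$$\liminf_T\mathrm{Err}_T\ge\varepsilon\ell/C\ \text{ if }\rho=1,\qquad\liminf_T\mathrm{Err}_T\ge\varepsilon^{1/\rho}/C\ \text{ if }\rho>1.$$

*Proof. Step 1: the situations.* Put $N=\lceil\ell\rceil$, $\delta=1/N$ and $L=N^2$. Take factors $p_{k,i}$ for $k\le L$ and $i\le N$. Identify a word $i_1\dots i_k$ with the situation $\{p_{1,i_1},\dots,p_{k,i_k}\}$. On words, $\le_1$ is the prefix order.

With probability $\varepsilon$, draw the empty word. Otherwise write uniformly random letters, stopping after each with probability $\delta$, and in any event at length $L$. For a word $z$ of length $k\ge1$, the words extending $z$, including $z$, have total mass

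$$M_k=(1-\varepsilon)(1-\delta)^{k-1}N^{-k}.$$

We have $\mu(z)\ge\delta M_k$, and $M_{k+1}=\eta M_k$ with $\eta=(1-\delta)/N$.

*Step 2: marks.* We track some of the wrong precedents by marking words. Initially nothing is marked, and marks change only as follows.

- A seed marks $\emptyset$.
- Any other step with $d_t\mathcal Hc$ is an *erasure*. It unmarks all prefixes of $x_t$, including $x_t$.
- A step with $d_t=c$ marks $x_t$ if some prefix of $x_t$ is marked.

We show by induction that each marked word $z$ has two properties:

1. some case of $c_0$ or $c$ with facts $z$ and outcome $1$ is in force and is not *per incuriam*;
2. no case in force, of $c$ or a higher court, has outcome $0$ and facts extending $z$.

First note a consequence. If $c$ hears an extension $x$ of $z$, an authority with outcome $0$ would have facts extending $x$, and hence $z$. By property 2 there is none. By property 1, (P3) and (P2), the case is decided as $1$ and is not *per incuriam*.

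The properties can be destroyed only by a decision for $0$ on an extension of $z$, made by $c$ or a higher court. We have just seen that $c$ makes no such decision. If a higher court makes one, the step is an erasure and unmarks $z$.

A mark created by a seed has both properties, since the seed overrules all cases with outcome $0$. A mark created by $c$ has property 1 by the consequence above, and inherits property 2 from the marked prefix. This completes the induction. In particular, *$c$ decides wrongly whenever the facts have a marked prefix.*

*Step 3: reading time backwards.* Fix a word $x$ of length $K\ge1$, with prefixes $z_0,\dots,z_K$. For $0\le i\le K+1$, let $P_i(t)$ say that one of $z_i,\dots,z_K$ is marked before step $t$. Thus $P_{K+1}(t)$ is false. By the marking rules, $P_i(t+1)$ is equivalent to:

- true, if step $t$ is a seed and $i=0$;
- $P_{j+1}(t)$, if step $t$ is an erasure and the longest common prefix of $x_t$ and $x$ has length $j\ge i$;
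- $P_0(t)$, if $d_t=c$ and $x_t=z_j$ for some $j\ge i$;
- $P_i(t)$, otherwise.

The pairs $(x_t,d_t)$ are independent and identically distributed. Read backwards, they therefore drive a Markov chain on $\{0,\dots,K+1,\top\}$, with absorbing states $K+1$ and $\top$. The probability of $P_0(t)$ is the probability that this chain, started at $0$, reaches $\top$ within $t-1$ steps. It converges to the absorption probability $q_K$ at $\top$.

*Step 4: estimating $q_K$.* Put

$$\sigma=\frac{1+\rho\delta}{1+\rho\delta\eta},\qquad\text{so that}\qquad\frac{\sigma-1}{1-\sigma\eta}=\rho\delta,\qquad1<\sigma\le2\le N/2.$$

Let $\phi(0)=0$ and $\phi(i)=\sigma^{i-K-1}$ for $1\le i\le K+1$. From a state $1\le i\le K$, an erasure moves the chain with probability $\kappa_cM_i$. The upward jump is geometric with ratio $\eta$, truncated at $K+1$. Erasures thus increase $\phi$ in expectation by at most

$$\phi(i)\,\kappa_cM_i\sum_{n\ge1}(1-\eta)\eta^{n-1}(\sigma^n-1)=\phi(i)\,\kappa_cM_i\frac{\sigma-1}{1-\sigma\eta}=\phi(i)\,\lambda_c\delta M_i.$$

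The chain moves to $0$ with probability at least $\lambda_c\mu(z_i)\ge\lambda_c\delta M_i$, which offsets this increase. So $\phi$ is a supermartingale until the chain hits $0$ or $K+1$. From $i$, the chain therefore hits $K+1$ before $0$ with probability at most $\sigma^{i-K-1}$.

From $0$, the chain moves to $\top$ with probability $\lambda_0\varepsilon$, and to $j+1$ with probability at most $N^{-j}$. The probability that a step from $0$ leads to $K+1$ without a return to $0$ is at most $\sum_jN^{-j}\sigma^{j-K}\le2\sigma^{-K}$. Hence

$$q_K\ge\frac{\lambda_0\varepsilon}{\lambda_0\varepsilon+2\sigma^{-K}}\ge\frac{\lambda_0}3\min(1,\varepsilon\sigma^K).$$

*Step 5: summing over lengths.* Since $\eta\le\delta$ and $\rho\ge1$, we have $\ln\sigma\ge\rho\delta-2\rho^2\delta^2$. So $\sigma^K\ge e^{-2\rho^2}e^{\rho K/N}$ for $K\le L$. Using $\ln(1-\delta)\ge-\delta-\delta^2$, length $K$ has probability at least $e^{-K/N}/(2eN)$. By Step 2,

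$$\liminf_T\mathrm{Err}_T\ge\frac1{CN}\sum_{K=1}^Le^{-K/N}\min\big(1,\varepsilon e^{\rho K/N}\big).$$

If $\rho=1$, each term with $K\le N\ell$ equals $\varepsilon$. If $\rho>1$, each of the $N$ terms with $\ell/\rho-1<K/N\le\ell/\rho$ is at least $e^{-\rho}\varepsilon^{1/\rho}$. ∎

This completes the proof of Theorem 1. In every wrong decision counted above, the authorities were unanimous. This is why no principle for resolving conflicts can improve the exponent.

*Remark 2.* The upper bounds use only that $\le_1$ is a finite partial order with converse $\le_0$. The prefix order is the intersection of two linear orders, namely the left-to-right and right-to-left preorder traversals of the tree. So the same rates hold when factors are replaced by ordered dimensions and $\mu$ has finite support, and two dimensions suffice for the lower bounds.

### 5.2 The Reason Model

In the result model, a copy reaches no further than the case it follows. In the reason model, a court bound to an outcome may still choose its reason. Proposition 2 shows that this freedom preserves linearity for $\rho<1$. For $\rho>1$ it can sustain a constant error.

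**Theorem 2.** *Suppose that $c_0$ is not self-bound and $\rho>1$. There is $a_0>0$, depending only on the jurisdiction and the caseload, with the following property. For every $0<\varepsilon\le1/2$, some run of the reason model verifies a classifier of error $\varepsilon$ relative to a monotone target, has lapse rate at most $\varepsilon$, and satisfies $\liminf_T\mathrm{Err}_T\ge a_0$. In this run, compelled courts choose their own reasons.*

*Proof.* Choose $k$ with $\lambda_c(k-1)>\kappa_ck$. Comparing derivatives at $0$, there is $\zeta_0\in(0,1/2]$ such that

$$\lambda_c\big((1-\zeta)-(1-\zeta)^k\big)\ge\kappa_ck\zeta\qquad(0\le\zeta\le\zeta_0).\tag{6}$$

Take $n$ factors, with $n$ large. A situation is empty with probability $\varepsilon$, and otherwise is a uniformly random set of $k$ factors. For nonempty $x_t$, draw $p_t\in x_t$ uniformly.

Let $Q_t$ be the set of factors occurring in the cases with outcome $0$ in force at $t$. All these cases follow the last seed, so $\mathbb E|Q_t|\le k/(\lambda_0\varepsilon)$.

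A court compelled on nonempty facts gives the reason $\{p_t\}$ if $p_t\notin Q_t$, and the reason $x_t$ otherwise. It thus broadens its reason only when the broader reason contradicts no case in force. All other reasons are necessarily empty. (They can be made nonempty by adding one common factor for each side to all situations.) Decisions for $0$ are sound, so lapses occur only at $\emptyset$.

Let $J_t$ be the set of factors $p$ for which a case of $c$ with outcome $1$ and reason $\{p\}$, not *per incuriam*, is in force at $t$. Put $\zeta=|J_t|/n$ and $\Delta_t=|J_{t+1}|-|J_t|$. Then $|\Delta_t|\le k$. Let $I_t$ indicate that step $t-1$ was a seed.

A factor leaves $J_t$ only if a higher court hears facts containing it. Given the past, the expected loss is at most $(1-\varepsilon)\kappa_ck\zeta$.

Suppose next that $d_t=c$, $x_t\ne\emptyset$ and $p_t\notin J_t\cup Q_t$. Then no authority has outcome $0$. If also $x_t$ meets $J_t$, or $I_t=1$, then $p_t$ enters $J_{t+1}$, by (P3) and (P2). Given $p_t\notin J_t$, the other $k-1$ factors all miss $J_t$ with probability at most $(1-\zeta)^{k-1}$. The expected gain is therefore at least

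$$(1-\varepsilon)\lambda_c\big((1-\zeta)-(1-I_t)(1-\zeta)^k\big)-|Q_t|/n.$$

Put $b=\lambda_c2^{-k-1}$. By (6), whenever $\zeta\le\zeta_0$,

$$\mathbb E[\Delta_t\mid\text{past}]\ge bI_t-|Q_t|/n.$$

Let $D_t=\max(\zeta_0n-|J_t|,0)$. Then $0\le D_t\le n$ and $D_{t+1}^2\le(D_t-\Delta_t)^2$. Seeds are independent of the past and leave $J$ unchanged, so $\mathbb E[D_tI_t]=\lambda_0\varepsilon\,\mathbb ED_{t-1}$ for $t\ge2$. Hence

$$\mathbb E[D_{t+1}^2-D_t^2]\le k^2+\frac{2k}{\lambda_0\varepsilon}-2b\lambda_0\varepsilon\,\mathbb ED_{t-1}.$$

Summing over $t$ bounds $\limsup_T\frac1T\sum_{t\le T}\mathbb ED_t$ by a number $D$ that does not depend on $n$.

Finally, $c$ decides wrongly whenever $p_t\in J_t\setminus Q_t$, by (P3). Therefore

$$\liminf_T\mathrm{Err}_T\ge(1-\varepsilon)\lambda_c\Big(\zeta_0-\frac{D+k/(\lambda_0\varepsilon)}n\Big).$$

For large $n$ this is at least $a_0=\lambda_c\zeta_0/4$. ∎

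## 6 Restoring a Linear Guarantee

### 6.1 A Self-Bound Supreme Court

In Section 5 the supreme court keeps undoing its own correct decisions. We now withdraw that power. The next result uses the priority of higher courts in Definition 3.

**Theorem 3.** *Suppose that $c_0$ is self-bound. For every caseload, $\mathsf E(\varepsilon)\le(1+1/\lambda_0)\,\varepsilon$.*

*Proof.* Consider a run verifying $g$, and let $B=\{x:g(x)\ne h(x)\}$. Call $x$ *settled for $o$* if it lies in the reach of an earlier case of $c_0$ with outcome $o$. Call it *open* if it is not settled.

Cases of $c_0$ are never overruled. By induction, none is *per incuriam* and no situation is settled both ways. Indeed, on a settled situation $c_0$ follows its precedents and settles nothing new. On an open $x$ it has no authorities, and its decision $o$ cannot reach a situation $y$ settled for $\bar o$, because $y\le_{\bar o}x$ would make $x$ settled. Since the cases of $c_0$ outrank those of all other courts, a settled outcome is forced in every court.

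Let $Z_t$ be the set of $y\notin B$ that lie in the reach of a case before $t$ with outcome $1-h(y)$. By (P1), a wrong decision at $t$ has $x_t\in B\cup Z_t$.

Call $(x,y)$ a *clash* at $t$ if both situations are open, $x\in B$, $y\notin B$, $x\le_{g(x)}y$ and $g(x)\ne g(y)$. Let $\chi_t$ be the $\mu\times\mu$-measure of the clashes.

Suppose that $y\in Z_{t+1}\setminus Z_t$. Then $s_t$ was not forced, since a forced decision reaches no further than an earlier case with the same outcome. So $x_t$ was open and $f(s_t)=g(x_t)\ne h(y)=g(y)$. Monotonicity of $h$ gives $x_t\in B$. Also $y$ was open: settled wrongly it would be in $Z_t$, and settled rightly it would make $x_t$ settled. Thus $(x_t,y)$ is a clash, and $\mu(Z_t)$ grows in conditional expectation by at most $\chi_t$.

Conversely, if $(x,y)$ is a clash and $c_0$ hears $y$, then $x$ becomes settled. So the mass of the open part of $B$ falls in conditional expectation by at least $\lambda_0\chi_t$. Initially this mass is at most $\varepsilon$. Hence $\mathbb E\mu(Z_t)\le\sum_{t'<t}\mathbb E\chi_{t'}\le\varepsilon/\lambda_0$. ∎

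This proof needs a fixed classifier, and the guarantee does not extend to all runs with a small lapse rate. If there is only one situation and $c_0$ lapses on first hearing it, all later cases are compelled.

### 6.2 Overruling a Case Together with Its Progeny

The second remedy tolerates arbitrary lapses.

**Definition 8 (Progeny rule).** Under the *progeny rule*, a decision that follows a forced outcome cites one authority with that outcome. Its reach must be contained in the reach of the cited case. It ceases to be in force as soon as the cited case does. Definition 3 is then read with this narrower notion of being in force.

The condition on reach is automatic in the result model. In the reason model it holds if the court repeats the cited reason. In Example 1, the rule removes Case 2 together with Case 1.

**Theorem 4.** *Suppose that $c_0$ is not self-bound and the progeny rule applies. For every caseload and every notion of reach, a run with lapse rate at most $\varepsilon$ up to $T$ has $\mathrm{Err}_T\le(1+2/\lambda_0)\,\varepsilon$.*

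*Proof.* Let $W_t$ be the set of situations tainted at $t$. If a copy taints $x$, so does the case that it cites. Following citations backwards, every $x\in W_t$ is tainted by a lapse.

The court $c_0$ has no authorities. When it hears a situation in $W_t$, it either lapses or overrules a lapse in force. Each alternative occurs at most $\varepsilon T$ times in expectation, so $\lambda_0\sum_{t\le T}\mathbb E\mu(W_t)\le2\varepsilon T$. Every wrong decision is a lapse or has $x_t\in W_t$. ∎

## 7 Conclusion and Related Works

For independently arriving, randomly allotted cases, we determined the worst-case error exponent of a verified classifier under *a fortiori* relevance, in every common law jurisdiction with a supreme court. It is $1$ if that court binds itself, and $\min(1,1/\rho)$ otherwise. Compliance with precedent can therefore be certified at every step while accuracy degrades polynomially. A verification tool avoids this loss if it confines forced decisions to the precedents they follow and withdraws them when those precedents fall.

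The doctrine that we analyse is due to Di Florio, Dong and Rotolo [5,6], building on [10,12]. Broughton [1] studies vertical precedent, and Canavotto [4] studies constraint from inconsistent case bases. These works describe what a given case base requires. We know of no earlier accuracy bound for the process that such a hierarchical doctrine generates.

The closest quantitative result is Tao's analysis of random probes with elimination [13]. That algorithm amounts to a single self-bound court in the result model, and its expected error is at most twice the optimal monotone error. Theorem 3 carries this kind of guarantee to hierarchies, using a pairing argument of the sort used for random greedy vertex covers [14]. Theorem 1 shows when the guarantee fails under self-overruling, and what replaces it.

Hartline et al. [9] and Dutz et al. [7] treat common law as learning, with a focus on settlement and strategic litigation respectively. Gennaioli and Shleifer [8] derive instability under overruling from the preferences of judges. Callander and Clark [3] model judicial learning and case selection. In our lower bounds all courts share one classifier and nobody acts strategically.

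Some of the tools are classical. The backward reading in Proposition 4 is the duality method for the contact process [11], and Theorem 2 is modelled on a supercritical epidemic. Testing against $\min(\cdot,a)$ is familiar from concave-function inequalities for martingales [2]. Overruling a case with its progeny is an idea from legal practice.

Our lower bounds are worst-case and long-run, and are not estimates for any actual court system. We have not modelled selective appeals or simultaneous decisions. It remains open to find the exact logarithmic factor when $m>1$, and to settle the reason model when $\rho=1$ or when compelled courts must repeat the reason they follow.

## References

1. Broughton, G.L.: Vertical precedents in formal models of precedential constraint. Artificial Intelligence and Law 27(3), 253–307 (2019)
2. Burkholder, D.L.: Distribution function inequalities for martingales. Annals of Probability 1(1), 19–42 (1973)
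3. Callander, S., Clark, T.S.: Precedent and doctrine in a complicated world. American Political Science Review 111(1), 184–203 (2017)
4. Canavotto, I.: Precedential constraint derived from inconsistent case bases. In: JURIX 2022. IOS Press (2022)
5. Di Florio, C., Dong, H., Rotolo, A.: When precedents clash. In: JURIX 2024, pp. 34–47. IOS Press (2024)
6. Di Florio, C., Dong, H., Rotolo, A.: A modal logic for temporal and jurisdictional classifier models. arXiv:2510.13691 (2025)
7. Dutz, M., Shao, H., Blum, A., Cohen, A.: A machine learning theory perspective on strategic litigation. arXiv:2506.03411 (2025)
8. Gennaioli, N., Shleifer, A.: Overruling and the instability of law. Journal of Comparative Economics 35, 309–328 (2007)
9. Hartline, J.D., Linna, D.W., Shan, L., Tang, A.: Algorithmic learning foundations for common law. In: Symposium on Computer Science and Law. ACM (2022)
10. Horty, J.F.: Rules and reasons in the theory of precedent. Legal Theory 17, 1–33 (2011)
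11. Liggett, T.M.: Interacting Particle Systems. Springer (1985)
12. Liu, X., Lorini, E., Rotolo, A., Sartor, G.: Modelling and explaining legal case-based reasoners through classifiers. In: JURIX 2022, pp. 83–92. IOS Press (2022)
13. Tao, Y.: Monotone classification with relative approximations. arXiv:2506.10775 (2025). Preliminary versions in PODS 2018 and PODS 2021
14. Veldt, N.: Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv preprint (2022)
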